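# Exponential Translation Complexity of Coupled $L_\infty$ and Wasserstein Robust MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Markov decision process with polytopic uncertainty becomes a turn-based stochastic game once every corner of every uncertainty set is made an action. A robust Markov chain becomes an ordinary MDP in the same way. Asadi et al. observed that this translation can be exponentially large for $L_\infty$ sets. We ask whether a smaller translation exists when the uncertainty carries one coupling constraint, such as a known mean or a shared budget. An $L_\infty$ ball with known mean on $n$ states can require an MDP of size $2^{\Omega(n)}$, even when a two-player game of size $O(n^3)$ represents it. The $s$-rectangular $L_\infty$ model with $m$ actions can require an MDP of size $2^{\Omega(m)}$ under a fixed policy. For Kolmogorov balls with known mean, and for Wasserstein balls on the line, even two-player games with monotone payoffs need size $2^{\Omega(n)}$. All bounds are unconditional and allow cycles and arbitrary real probabilities.

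## 1 Introduction

**Robust MDPs.** In a robust Markov decision process (RMDP), an agent picks actions to minimize a discounted cost. An environment then picks each transition distribution from an uncertainty set, aiming to maximize that cost (Iyengar, 2005; Nilim and El Ghaoui, 2005). Fixing the agent's policy leaves a robust Markov chain (RMC).

**Translations.** If the uncertainty sets are polytopes, the environment may as well choose among their corners. This turns an RMDP into a finite stochastic game and an RMC into an MDP (Chatterjee et al., 2024; Asadi et al., 2026b). The construction does not look at the costs, so one game serves all cost vectors. We call any construction with this property a *translation*. A small translation would make the theory of finite games available, including the strongly polynomial bound of Hansen et al. (2013) at fixed discount.

**Previous computational results.** Asadi et al. (2026a) proved that policy iteration is strongly polynomial for $(s,a)$-rectangular $L_\infty$ RMDPs at fixed discount. They also examined an earlier appeal to Hansen et al. by Behzadian et al. (2021) and found two gaps. The corner translation does not cover the $s$-rectangular model of Behzadian et al., where the actions share one budget, and it can be exponentially large. Zhong and Ye (2026) have since given strongly polynomial bounds for further sets, including Wasserstein balls. Suilen and Pérez (2026) solve all $(s,a)$-rectangular polytopic RMDPs in polynomial time. A reduction that may inspect the costs can therefore just solve the instance, which is why we study translations.

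**Main question.** Having many corners does not rule out a small translation: an MDP with $n$ binary choices already produces $2^n$ corners. Is the exponential loss unavoidable once $L_\infty$ uncertainty is tied together by a single constraint?

**Our contributions.** We show that it is, and that the number of players matters.

- An $L_\infty$ ball with known mean can need an exponentially large MDP. For small radii the same set has a small two-player game. So the best game for an RMC can depend on a minimizing player, although the RMC has none.
- The shared budget of Behzadian et al. can force an exponentially large MDP, even for evaluating the uniform policy.
- Kolmogorov balls ($L_\infty$ balls of distribution functions) with known mean can need exponentially large two-player games, and so can Wasserstein balls on the line. The Wasserstein theorem of Zhong and Ye therefore cannot be obtained by replacing each ball with an exact game gadget and invoking Hansen et al.

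Our results concern exact translations of coupled sets. We make no claim about a single uncoupled $L_\infty$ ball.

**Technical contributions.**

- We show that each node of a translation imposes linear equations on the corners it helps to produce. With two players, we obtain these equations by differentiating at a generic cost vector for which a whole face is optimal.
- We construct an integer vector for which exponentially few corners satisfy such equations, unless the node treats almost all states alike (Lemma 4).
- We show that the weight such a node gives to a typical state is harmonic along the play (Lemma 5). This step needs no induction on depth, so it allows cycles.

**Related works.** Acyclic MDPs are, up to scaling, $(\max,+)$ circuits with positive scalar multiplications. Lower bounds without scalars go back to Jerrum and Snir (1982). The closest work is Hertrich and Stargalla (2026). They allow scalars, prove exponential bounds for directed spanning trees and bipartite perfect matchings, and deduce bounds for input-convex neural networks. Our bounds also allow cycles and, in Theorem 3, a second player. They apply to simple sets: the polytope in Theorem 1 is a cube cut by two central hyperplanes.

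Several ingredients are borrowed. Cancelling edge labels on an expander come from Tseitin formulas (Urquhart, 1987). Discarding rarely used edges resembles the approximation method of Razborov (1985). The subspace counting in Appendix A follows Odlyzko (1988) and Kahn et al. (1995).

## 2 Preliminaries and Model Description

**Notation.** Let $\mathcal S$ be a set of $n$ states and $\Delta(\mathcal S)$ the set of distributions on it. We write $e_s$ for a unit vector, $\mathbf 1_A$ for an indicator vector, and $u(A)=\sum_{s\in A}u(s)$. The product $au$ of two vectors is coordinatewise. A polytope $Q$ enters the robust Bellman operator through
$$h_Q(v)=\max_{p\in Q}p\cdot v .$$

**Uncertainty sets.** Let $\hat P$ be a nominal distribution and $\delta>0$.

- For $a\in\mathbb R^{\mathcal S}$, the *$L_\infty$ ball with known mean* is
$$\{p\in\Delta(\mathcal S):\|p-\hat P\|_\infty\le\delta,\ a\cdot p=a\cdot\hat P\}.$$
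- Consider a state with $m$ actions $\alpha$, with successor sets $\mathit{Succ}(\alpha)$ and nominal distributions $\hat P_\alpha$. Under the uniform policy, $s$-rectangular $L_\infty$ uncertainty gives the *shared-budget set*
$$\Big\{\tfrac1m\textstyle\sum_\alpha p_\alpha:\ p_\alpha\in\Delta(\mathit{Succ}(\alpha)),\ \sum_\alpha\|p_\alpha-\hat P_\alpha\|_\infty\le\delta\Big\}.$$
- For $\mathcal S\subset\mathbb R$, let $F_p$ be the distribution function of $p$. The *Wasserstein ball* is given by $\int|F_p-F_{\hat P}|\le\delta$. This integral is the least cost of transporting $\hat P$ to $p$. The *Kolmogorov ball with known mean* consists of the $p$ that satisfy $\|F_p-F_{\hat P}\|_\infty\le\delta$ and have the same mean as $\hat P$.

**Games.** A *game* is a finite directed graph with a root. Each leaf carries an affine function of $v\in\mathbb R^{\mathcal S}$. Every other node is a max node, a min node, or a random node with fixed positive probabilities on its outgoing edges. The *size* is the number of edges. A game is an *MDP* if it has no min nodes. It is *monotone* if every coefficient of $v$ in every leaf is nonnegative.

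A *profile* $\pi$ chooses one outgoing edge at each max and min node. We require that under every profile, from every node, the play ends in a leaf with probability one. A node is *reached*, and an edge is *used*, if the play from the root passes through it with positive probability.

For each $v$, the local max, min and averaging equations have a unique solution, which is the minimax value (Shapley, 1953; Condon, 1992). We write $g(v)$ for the value at node $g$. A game *for $Q$* is one whose root has value $h_Q(v)$ for all $v$.

**Translations.** Consider the RMC whose initial state has cost zero and uncertainty set $Q$, and whose other states are absorbing with costs $v$. Its value at discount $\gamma$ is $\frac{\gamma}{1-\gamma}h_Q(v)$.

Suppose a discounted stochastic game with fixed probabilities, and with costs affine in $v$, has this value for all $v$. Reading the discount as a probability of moving to a leaf, and rescaling the leaves, gives a game for $Q$ of proportional size. If the translation keeps the original costs and adds only auxiliary states of constant cost, this game is monotone. Lower bounds for games for $Q$ are thus lower bounds for translations, at every $\gamma\in(0,1)$.

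**Normal form.** We may delete the constant terms of the leaves. The new root value is positively homogeneous and within a constant of $h_Q$, so it equals $h_Q$. By adding nodes, we may also assume that each leaf depends on one coordinate and that all out-degrees are at most two. This multiplies the size by $O(n)$ and preserves both monotonicity and the absence of min nodes.

In normal form, the expected payoff from $g$ under $\pi$ is $z_g^\pi\cdot v$ for some vector $z^\pi_g$. Call $\pi$ *optimal at $v$* if every edge $g\to g'$ that it chooses has $g(v)=g'(v)$. This holds exactly when the numbers $z_g^\pi\cdot v$ solve the local equations. Hence each profile is optimal on a closed polyhedral cone, and these finitely many cones cover $\mathbb R^{\mathcal S}$. In an MDP, $g(v)=\max_\pi z_g^\pi\cdot v$.

**Problem Statement.** We seek the least size of an MDP, and of a monotone game, for each of the sets above.

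## 3 Overview: The Size of Translations

The first two theorems are proved in Section 5 and Appendix B, and the third in Section 6. The MDPs in Theorems 1 and 2 need not be monotone.

**Theorem 1 (Known mean).** *For infinitely many $n$ there is $a\in\mathbb Z^n$, with $O(n)$-bit entries, such that the following holds. Let $Q$ be the $L_\infty$ ball with known mean of radius $0<\delta\le1/n$ around the uniform distribution.*

1. *Every MDP for $Q$ has size $2^{\Omega(n)}$.*
2. *If $\delta\le n^{-5}$, there is an acyclic monotone game for $Q$ of size $O(n^3)$.*

**Theorem 2 (Shared budget).** *For infinitely many $m$ there is a shared-budget set with $m$ actions, $O(m^2)$ states and $O(m)$-bit rational data, for which every MDP has size $2^{\Omega(m)}$.*

**Theorem 3 (Two players).** *For infinitely many $n$ there are a Wasserstein ball and a Kolmogorov ball with known mean, each on at most $n$ integer points and with $O(n)$-bit data, for which every monotone game has size $2^{\Omega(n)}$.*

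**Tightness.** The sets in Theorems 1 and 3 are projections of polytopes with $O(n)$ facets, so they have $2^{O(n)}$ corners. For them the corner translation is therefore optimal up to the constant in the exponent, among MDPs and monotone games respectively.

**The role of monotonicity.** Theorem 3 fails for signed leaves. For a Wasserstein ball, duality gives
$$h_Q(v)=\min_{\lambda\in\mathbb R}\Big[\delta\max(\lambda,0)+\sum_s\hat P(s)\max_t\big(v(t)-\lambda|s-t|\big)\Big].$$
The minimum is attained at one of $O(n^3)$ candidate breakpoints, each linear in $v$. This yields a small game with signed leaves. It cannot serve as a gadget inside an RMDP, where the coefficients of $v$ must be transition probabilities.

## 4 A Rigid Vector

There is a constant $\beta\in(0,1]$ with the following property (Bollobás, 1988). For every large even $d$, some simple cubic graph on $\{1,\dots,d\}$ has at least $\beta\min(|A|,d-|A|)$ edges leaving each vertex set $A$. Fix such a graph $H$ and orient it arbitrarily. We call its edges *links*, to distinguish them from the edges of a game.

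Let $\Sigma=\{1,2,3\}$. A *labeling* $y$ gives each link a label in $\Sigma$, and $y_i\in\Sigma^3$ lists the labels at vertex $i$. The *density* of a set of labelings is its uniform probability. Put
$$T_i=\{i\}\times\Sigma^3,\qquad T=\bigcup_iT_i,\qquad S(y)=\{(i,y_i):1\le i\le d\}.$$
We call the sets $T_i$ *blocks*. Given a function $\phi_e:\Sigma\to\{1,\dots,M\}$ for each link $e$, define $a\in\mathbb Z^T$ by
$$a(i,x)=\sum_{e\text{ leaving }i}\phi_e(x_e)-\sum_{e\text{ entering }i}\phi_e(x_e).$$
Then $\|a\|_\infty\le3M$. The two ends of each link cancel, so $a(S(y))=0$ for every $y$. Averaging over $y$ gives $a(T)=0$. We extend $a$ by zero to any states outside $T$.

**Definition (Typical value).** A vector $u\in\mathbb R^T$ has *typical value* $c$ if it is identically $c$ on at least $0.9d$ blocks.

If $u$ is constant, then $u(S(y))$ and $(au)(S(y))$ do not depend on $y$. Our combinatorial lemma is a strong converse.

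**Lemma 4 (Rigidity).** *There are a constant $\kappa>0$ and an integer $C$ such that, for all large even $d$ and $M=2^{Cd}$, the functions $\phi_e$ can be chosen with these properties.*

1. *The numbers $a(s)$ for $s\in T$, together with $0$, are pairwise at least $M/d^3$ apart.*
2. *For every $u\in\mathbb R^T$, if $u(S(y))$ and $(au)(S(y))$ are both constant on a set of labelings of density at least $2^{-\kappa d}$, then $u$ has a typical value.*

**Proof Sketch.** Choose the $\phi_e$ at random. If $u$ has no typical value, expansion gives many vertices at which relabeling changes one of the two sums. On a dense set, the changes must lie in a space of small dimension. Each such vertex almost always removes one dimension from that space. Appendix A has the full proof. ∎

From now on $a$ is fixed as in Lemma 4. The lemma stays true if $\kappa$ is decreased, so we assume $(26/27)^{1/8}<2^{-\kappa}$. The next lemma carries typical values from the leaves to the root.

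**Lemma 5 (Averaging).** *Fix a profile of a game in normal form. Suppose every reached node $g$ has a vector $u_g\in\mathbb R^T$ with a typical value $c_g$, and that:*

- *at each reached random node, $u_g$ is the weighted average of the successors' vectors;*
- *along each used edge out of a max or min node, the two vectors agree on more than $d/5$ blocks;*
- *$c_g=0$ at each reached leaf.*

*Then $c_{\rm root}=0$.*

**Proof.** Three sets of at least $0.9d$ blocks have a common block. So at a random node, $c_g$ is the weighted average of the successors' typical values. Two such sets share at least $0.8d$ blocks, so $c_g$ does not change along a used edge out of a max or min node. Thus $c$ is harmonic on a finite absorbing Markov chain and vanishes on its absorbing states. ∎

We will assign a profile $\pi_y$ to each labeling $y$. Call an edge *popular* if the labelings whose profiles use it have density at least $2^{-\kappa d}$. A union bound gives:

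$(*)$ *If the game has fewer than $2^{\kappa d}$ edges, then some $\pi_y$ uses only popular edges.*

## 5 Markov Decision Processes

In an MDP, every inequality that is tight at a corner is also tight at each node that helps to produce the corner.

**Lemma 6.** *Take an MDP for $Q$ in normal form and a corner $p$ of $Q$. Some profile $\pi$ has $z^\pi_{\rm root}=p$. Moreover, if $p\cdot v=h_Q(v)$, then $z_g^\pi\cdot v=g(v)$ at every node $g$ reached under $\pi$.*

**Proof.** Since $h_Q(v)=\max_\pi z^\pi_{\rm root}\cdot v$, the polytope $Q$ is the convex hull of the vectors $z^\pi_{\rm root}$. One of them is therefore $p$.

The deficit $g(v)-z_g^\pi\cdot v$ is nonnegative everywhere and zero at the root. At a random node it is the weighted average of the successors' deficits. At a max node it is at least the deficit of the chosen successor. Hence it vanishes at every reached node. ∎

**Proof of Theorem 1.** Let $\mathcal S=T\cup T_0$, where $T_0$ consists of $25d$ new states. Then $n=52d$.

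*Lower bound.* Let $p^y$ equal $1/n+\delta$ on $S(y)\cup T_0$ and $1/n-\delta$ elsewhere. Exactly half of the coordinates are raised, and $a(S(y))=a(T)=0$. So $p^y$ lies in $Q$. It is a corner of $Q$ because it is a corner of the surrounding cube.

Suppose an MDP for $Q$ in normal form has fewer than $2^{\kappa d}$ edges. Let $\pi_y$ be the profile that Lemma 6 gives for $p^y$. For every node put
$$\ell_g(s)=-g(-e_s),\qquad u_g(s)=g(e_s)+g(-e_s).$$
If $g$ is reached under $\pi_y$, then Lemma 6 applied to the vectors $\pm e_s$ gives
$$z_g^{\pi_y}=\ell_g+u_g\mathbf 1_{S(y)\cup T_0}.\tag{1}$$
Applying it to $\mathbf 1$ and to $a$ then gives
$$u_g(S(y))=g(\mathbf 1)-\ell_g(\mathcal S)-u_g(T_0),\qquad (au_g)(S(y))=g(a)-a\cdot\ell_g .$$
The right-hand sides do not depend on $y$. By Lemma 4, the restriction of $u_g$ to $T$ has a typical value at both ends of every popular edge.

Choose a profile by $(*)$. We check the three conditions of Lemma 5. The vectors $u_g$ average at random nodes because the values do. They vanish at leaves because leaves are linear.

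It remains to consider a popular edge $g\to g'$ out of a max node. Call a vertex $i$ *full* if $y_i$ takes all 27 values among the labelings that use this edge. If at least $d/2$ vertices were not full, then at least $d/8$ of them would be pairwise nonadjacent. Their labels are independent, so the edge would be used with density at most $(26/27)^{d/8}<2^{-\kappa d}$. Hence more than $d/2$ vertices are full.

For a full vertex $i$, each $s\in T_i$ lies in $S(y)$ for one labeling using the edge and outside $S(y)$ for another. In both cases $z_g^{\pi_y}=z_{g'}^{\pi_y}$. By (1), $u_g(s)=u_{g'}(s)$.

Lemma 5 now gives typical value $0$ at the root. But $u_{\rm root}=2\delta$ on all of $T$, a contradiction. Undoing the normal form costs a factor $O(n)$, which proves the first part.

*Upper bound.* By linear programming duality,
$$h_Q(v)=\hat P\cdot v+\delta\min_{\lambda_0,\lambda_1}\sum_s|v(s)-\lambda_0-\lambda_1a(s)|.$$
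The sum is coercive in $(\lambda_0,\lambda_1)$ and affine on the cells of a line arrangement. So it is minimized at a point where two terms $j,k$ with $a(j)\ne a(k)$ vanish. At that point the term for $s$ is $|r_{jks}\cdot v|$, where
$$r_{jks}=e_s-\frac{a(s)-a(k)}{a(j)-a(k)}\,e_j-\frac{a(j)-a(s)}{a(j)-a(k)}\,e_k .$$
Therefore
$$h_Q(v)=\min_{j,k:\ a(j)\neq a(k)}\ \frac1n\sum_s\ \max_\pm\ (\hat P\pm n\delta\,r_{jks})\cdot v .$$
This is an acyclic game with $O(n^3)$ edges. The entries of $r_{jks}$ sum to zero. By Lemma 4(1), they are at most $1+6d^3\le n^3$ in absolute value. For $\delta\le n^{-5}$, every leaf is thus a probability distribution. ∎

**Proof Sketch of Theorem 2.** A shared budget has no large coefficients, so we encode $a$ in the nominal probabilities. Each vertex of $H$ gets four actions. One spends an amount of budget determined by $a(i,y_i)$. The other three sit at degenerate corners, which test additive relations among the nominal probabilities. The four roles rotate at random. A frequently reached node must then pass all the tests at most vertices, and so it sees $a$ correctly up to an affine change on those blocks. Lemmas 4 and 5 finish the argument. Appendix B has the full proof. ∎

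## 6 Stochastic Games

With min nodes, the values need not be convex and Lemma 6 is unavailable. We use derivatives along a face instead.

**Lemma 7.** *Let $T\subseteq\mathcal S$, and let $Q\subseteq\Delta(\mathcal S)$ be a polytope with a face $Q'$ such that:*

- *for some $\lambda>0$, every $p\in Q'$ satisfies $a\cdot p=0$ and $p(T_i)=\lambda$ for all $i$;*
- *for every labeling $y$, some point of $Q'$ vanishes on $T\setminus S(y)$.*

*Then every monotone game for $Q$ in normal form has at least $2^{\kappa d}$ edges.*

**Proof.** *Step 1: a generic cost vector.* Let $L$ be the space of vectors $w$ for which $p\cdot w$ is constant on $Q'$. It contains $a$ and each $\mathbf 1_{T_i}$. The vectors $v$ for which all of $Q'$ attains $h_Q(v)$ form the normal cone of $Q'$, which has nonempty interior in $L$.

The node values are piecewise linear with finitely many pieces. So this cone contains a point $v^0$ near which every node value, restricted to $L$, is affine. Let $D_g(w)$ be the derivative of $g$ at $v^0$ in direction $w\in L$. Define $u_g\in\mathbb R^T$ to equal $D_g(\mathbf 1_{T_i})$ throughout the block $T_i$.

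*Step 2: a profile for each labeling.* The points of $Q'$ that vanish on $T\setminus S(y)$ form a nonempty face. Let $p^y$ be one of its corners. The normal cone $N_y$ of $Q$ at $p^y$ is full-dimensional and contains $v^0$.

The optimality cones are closed and finite in number, so those containing $v^0$ cover a neighbourhood of $v^0$. One of them meets $N_y$ in a full-dimensional set. Let $\pi_y$ be its profile. Then $\pi_y$ is optimal at $v^0$. Also $z^{\pi_y}_{\rm root}=p^y$, because the two linear functions agree on a full-dimensional set.

*Step 3: these profiles agree on $L$.* Let $\pi_y$ choose the edge $g\to g'$. Near $v^0$ in $L$, the difference $g-g'$ is affine, does not change sign, and vanishes at $v^0$. It therefore vanishes on a neighbourhood of $v^0$ in $L$. Thus $\pi_y$ is optimal on such a neighbourhood, and
$$z_g^{\pi_y}\cdot w=D_g(w)\qquad\text{for all nodes $g$ and all }w\in L.\tag{2}$$
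In particular, $u_g=u_{g'}$ along every chosen edge.

*Step 4: the equations at a node.* By monotonicity, all the vectors $z_g^{\pi_y}$ are nonnegative. A coordinate that vanishes at the root therefore vanishes at every reached node. So if $g$ is reached, $z_g^{\pi_y}$ can be nonzero in $T_i$ only at $(i,y_i)$. By (2), its entry there is $u_g(i,y_i)$. Consequently
$$u_g(S(y))=D_g(\mathbf 1_T),\qquad (au_g)(S(y))=D_g(a).$$
By Lemma 4, $u_g$ has a typical value at both ends of every popular edge.

*Step 5: the contradiction.* Suppose there are fewer than $2^{\kappa d}$ edges, and choose a profile by $(*)$. The vectors $u_g$ average at random nodes and agree along chosen edges. At a leaf they are nonzero on at most one block. Lemma 5 gives typical value $0$ at the root, whereas $u_{\rm root}$ is identically $\lambda$. ∎

**Proof of Theorem 3.** In each case we exhibit a face as in Lemma 7, using at most $28d+3$ points.

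*Wasserstein.* Place a *source* at $16Mi$ for $i=1,\dots,d$. Place the state $(i,x)$ at $16Mi+4M+a(i,x)$. These points are distinct, and source $i$ is the unique source nearest to $(i,x)$. Let $\hat P$ be uniform on the sources, and let $\delta=4M$.

Let $r(s)$ be the distance from $s$ to the nearest source. Every transport from $\hat P$ to $p$ costs at least $r\cdot p$, so $r\cdot p\le4M$ on the ball. Let $Q'$ be the face on which $r\cdot p=4M$ and the sources have no mass.

For $p\in Q'$, an optimal transport costs exactly $r\cdot p$, so it supplies every state from its nearest source. Hence $p(T_i)=1/d$ for all $i$, and $r\cdot p=4M$ becomes $a\cdot p=0$. The uniform distribution on $S(y)$ belongs to $Q'$ for every $y$.

*Kolmogorov.* Place sources at $8Mi$ for $i=1,\dots,d+1$, and place $(i,x)$ at $8Mi+4M+a(i,x)$. Add two end states, at $4M$ and at $8M(d+1)+4M$. Let $\hat P$ be uniform on the sources, and let $\delta=1/(2d+2)$. Let $Q'$ be the face on which the sources have no mass.

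At source $i$, the function $F_{\hat P}$ jumps from $(2i-2)\delta$ to $2i\delta$. For $p\in Q'$, the function $F_p$ does not jump there, so it equals $(2i-1)\delta$. Thus each block has mass $2\delta$ and each end state has mass $\delta$.

Conversely, every $p$ with these masses satisfies $\|F_p-F_{\hat P}\|_\infty\le\delta$. Its mean is $4M(d+2)+a\cdot p$, and the mean of $\hat P$ is $4M(d+2)$. So $Q'$ consists of all such $p$ with $a\cdot p=0$, and both conditions of Lemma 7 hold. ∎

## 7 Conclusion

One coupling constraint can make an uncertainty set exponentially more succinct than any MDP. For Wasserstein balls, and for Kolmogorov balls with known mean, a second player does not help. For $L_\infty$ balls with known mean, a second player can give an exponential saving.

We have not settled whether small monotone games exist for shared budgets, or for all $L_\infty$ balls with known mean. Our proofs also rely on exact equality of values. It would be interesting to know how the size of an $\varepsilon$-accurate game for a Wasserstein ball must grow with $1/\varepsilon$.

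## Appendix A. Proof of Lemma 4

We first study what happens when the three links at one vertex are relabeled. Fix reals $b_1,b_2,b_3$. For $k=1,2,3$, let $\phi_k$ and $V_k$ be functions of the coordinate $x_k$ of $x\in\Sigma^3$. Put $\Phi=\phi_1+\phi_2+\phi_3$. For $U:\Sigma^3\to\mathbb R$, define
$$F=U+\sum_kV_k,\qquad G=U\Phi+\sum_kV_k\,(b_k-\phi_k).\tag{3}$$
Let $X$ be the 26-dimensional space of functions on $\Sigma^3$ modulo constants. As $U$ and the $V_k$ vary, the pairs $(F,G)$ form a subspace $\mathcal L(\phi)\subseteq X^2$. We call $\phi$ *injective* if each $\phi_k$ is.

**Lemma 8.**

1. *If $\phi$ is injective and $F,G$ in (3) are constant, then $U,V_1,V_2,V_3$ are all the same constant.*
2. *For each nonzero $(F,G)\in X^2$ there is a nonzero polynomial of degree at most three, in the nine values of $\phi$, that vanishes at every injective $\phi$ with $(F,G)\in\mathcal L(\phi)$.*

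**Proof.** Call a function *additive* if it is a sum of functions of one coordinate. We first show that if $\phi$ is injective and $F,G$ in (3) are additive, then $U$ is constant.

In this situation both $U=\sum_kU_k$ and $U\Phi$ are additive. Choose two distinct labels in each coordinate, and let $r_k$ be the increment of $U_k$ divided by the increment of $\phi_k$. The mixed differences of $U\Phi$ vanish, so $r_1+r_2=r_1+r_3=r_2+r_3=0$. Thus every $r_k$ is zero, and $U$ is constant.

For (1), it follows that $U$ is constant, and then so is each $V_k$. Up to a constant, $G=\sum_k(U-V_k)\phi_k$. This forces $V_k=U$.

For (2), fix representatives $F$ and $G$. Adding the same constant $t$ to $U,V_1,V_2,V_3$ changes the two expressions in (3) by $4t$ and $t\sum_kb_k$. So if $(F,G)\in\mathcal L(\phi)$, we may assume that (3) holds exactly for $F$ and up to a constant for $G$.

Let $\psi_k\in\mathbb R^\Sigma$ be the cross product $\mathbf 1\times\phi_k$. It is linear in $\phi_k$ and orthogonal to $\mathbf 1$ and $\phi_k$. As $\phi_k$ varies, it ranges over all vectors with sum zero.

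*Case 1: $F$ or $G$ is not additive.* After renaming coordinates, one of them has a nonzero mixed difference in $x_1,x_2$ at some fixed $x_3$. Consider the polynomial
$$\sum_{x_1,x_2}\psi_1(x_1)\,\psi_2(x_2)\,(F\Phi-G)(x).$$
Its quadratic part is $-\sum\psi_1\psi_2G$, and the coefficient of $\phi_3(x_3)$ is $\sum\psi_1\psi_2F$. So it is not the zero polynomial.

If (3) holds, then $F\Phi-G$ is a combination of a constant, the functions $V_k$, and the products $V_k\phi_l$. Each of these is annihilated by $\psi_1$ or by $\psi_2$. The polynomial therefore vanishes.

*Case 2: $F=\sum F_k$ and $G=\sum G_k$ are additive.* Choose $k$ such that $F_k$ and $G_k$ are not both constant. Consider the polynomial
$$\psi_k\cdot(G_k-b_kF_k+F_k\phi_k).$$
If (3) holds with $\phi$ injective, then $U$ and $V_k-F_k$ are constant. The bracket then lies in the span of $\mathbf 1$ and $\phi_k$, so the polynomial vanishes.

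Suppose it were the zero polynomial. Replacing $\phi_k$ by $\phi_k+\mathbf 1$ leaves $\psi_k$ unchanged, so $\psi_k\cdot F_k=0$ for all $\phi_k$. Then $F_k$ is constant. It follows that $\psi_k\cdot G_k=0$ for all $\phi_k$, so $G_k$ is constant too. This contradicts the choice of $k$. ∎

**Proof of Lemma 4.** Put $\epsilon=\beta/40$ and $q=\lceil\epsilon d/10\rceil$. Choose all values $\phi_e(\sigma)$ independently and uniformly from $\{1,\dots,M\}$.

*Step 1: separation.* Each $a(s)$, and each difference $a(s)-a(s')$ with $s\neq s'$, is a nonzero integer linear form in these values. It has absolute value below $M/d^3$ with probability at most $3/d^3$. So property (1) fails with probability $O(1/d)$. When it holds, every $\phi_e$ is injective.

*Step 2: fibres.* Greedily split the vertices into ten classes so that two vertices of one class are at distance at least three. A *fibre* of a class $I$ is obtained by fixing the labels of all links not incident to $I$. We identify it with $(\Sigma^3)^I$.

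On a fibre, for any $u$ and up to additive constants,
$$u(S(y))=\sum_{i\in I}F_i(y_i),\qquad (au)(S(y))=\sum_{i\in I}G_i(y_i).\tag{4}$$
Here $(F_i,G_i)$ has the form (3). The function $U$ is $u$ on $T_i$, and $V_k$ gives the entry of $u$ selected at the $k$-th neighbour of $i$. The $\phi_k$ are the functions on the links at $i$, with their signs. The numbers $b_k$ depend only on the fibre and on the functions on links not incident to $I$. Write $\mathcal L_i$ for the resulting subspace of $X^2$. It does not depend on $u$.

*Step 3: dense sets give small spaces.* For a nonempty subset $Y$ of a fibre, let
$$W(Y)=\Big\{(f_i)\in X^I:\ \sum_if_i(y_i)\text{ is constant on }Y\Big\}.$$
This space is determined by at most $26|I|+1$ points of $Y$. So there are only $2^{O(d^2)}$ such spaces.

Order $I$. At least $\dim W(Y)/26$ indices occur as the last nonzero position of an element of $W(Y)$. At such an index, once the earlier coordinates of a point of $Y$ are given, at most 26 of the 27 values are possible. Hence
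$$Y\text{ has density at most }(26/27)^{\dim W(Y)/26}\text{ in its fibre}.\tag{5}$$

*Step 4: small spaces are excluded.* Fix a class $I$, a fibre, a space $W$ from Step 3 with $\dim W\le q/4$, and a set $J=\{i_1,\dots,i_q\}\subseteq I$. Call this choice *exceptional* if all $\phi_e$ are injective and some $(F,G)\in W^2$ satisfies $(F_i,G_i)\in\mathcal L_i\setminus\{0\}$ for every $i\in J$.

Reveal first the functions on links not incident to $J$. Then reveal those at $i_1,\dots,i_q$ in turn. Put $E_0=W^2$ and
$$E_t=\{(F,G)\in E_{t-1}:(F_{i_t},G_{i_t})\in\mathcal L_{i_t}\}.$$
Call step $t$ *unlucky* if the functions at $i_t$ are injective, some element of $E_{t-1}$ is nonzero at $i_t$, and $E_t=E_{t-1}$. Such an element can be fixed before the functions at $i_t$ are revealed. By Lemma 8(2) and the Schwartz–Zippel lemma, the step is unlucky with conditional probability at most $3/M$.

For an exceptional choice, each step is unlucky or lowers the dimension. Since $\dim E_0\le q/2$, at least $q/2$ steps are unlucky. This has probability at most $2^q(3/M)^{q/2}$.

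There are $2^{O(d^2)}$ choices, and $q=\Omega(d)$. So for $M=2^{Cd}$ with $C$ large, with positive probability property (1) holds and no choice is exceptional. Fix such functions $\phi_e$.

*Step 5: property (2).* Suppose both sums are constant on a set $Y^*$ of density at least $2^{-\kappa d}$. Call a vertex *active at $y$* if relabeling its three links can change one of the two sums. For $i\in I$ this means $(F_i,G_i)\neq0$ in (4), which depends only on the fibre of $I$ containing $y$.

Suppose every $y\in Y^*$ has more than $\epsilon d$ active vertices. Then each $y\in Y^*$ lies in a fibre of some class $I$ in which at least $q$ vertices of $I$ are active. Let $Y$ be the part of $Y^*$ in such a fibre. The pair $(F,G)$ from (4) lies in $W(Y)^2$, so Step 4 gives $\dim W(Y)>q/4$. By (5), $Y^*$ has density at most $10\,(26/27)^{q/104}$. This is a contradiction for a small constant $\kappa$ and large $d$.

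So some labeling has at most $\epsilon d$ active vertices. By Lemma 8(1), $u$ is constant on the block of each inactive vertex, and adjacent inactive vertices have the same constant. It remains to find a connected component of inactive vertices of size at least $0.9d$.

If there were none, some union of components would have between $0.1d$ and $0.9d$ vertices. At least $0.1\beta d$ links leave this union, and all of them end at active vertices. But the active vertices meet at most $3\epsilon d<0.1\beta d$ links. ∎

## Appendix B. Proof of Theorem 2

**Items and relations.** Fix a vertex $i$. Using binary expansions, choose a set of $O(\log M)$ positive integers with two properties:

- it contains $1$ and the 27 numbers $4M+a(i,x)$;
- each member $k\ge2$ is a sum $k'+k''$ of two smaller members.

For each member $k\ge2$, create four *items* of weights $k',k'',k,0$. Let $N=O(d)$ be the number of items. For each $x\in\Sigma^3$, mark one item $j_x$ of weight $4M+a(i,x)$.

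A *relation* is a pair of disjoint sets of items, called its *sides*, of equal size and equal total weight. We use three classes of relations. Class 1 relates the first two items of each quadruple to the last two. Next, list the items of each weight in a row and relate consecutive ones. Put these relations alternately into classes 2 and 3. Within each class, the relations involve disjoint items.

Suppose a function on the items has equal sums on the two sides of every relation. By classes 2 and 3, it is a function $f$ of the weight. By class 1, $f(k)+f(0)=f(k')+f(k'')$. By induction, *$f$ is affine*.

Let $\xi_{i,r}$ be the total weight obtained by taking one side of each relation in class $r$.

**The uncertainty set.** Give vertex $i$ four actions, so that $m=4d$. All actions have disjoint successor sets. The successors of each action of $i$ carry weights $w$ and consist of:

- a copy of the $N$ items;
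- three *anchors*, of weights $\xi_{i,1},\xi_{i,2},\xi_{i,3}$;
- $N+1$ *fillers* of weight zero;
- $N+2$ *reservoirs*, each as heavy as all the items together;
- a *top* state $\top_\alpha$, whose weight makes the total the same number $\Omega$ for all actions.

Put $B=\sum_i(4M+\xi_{i,1}+\xi_{i,2}+\xi_{i,3})$. Take nominal distributions $w/\Omega$ and budget $B/\Omega$. After scaling by $m\Omega$, which only rescales the leaves of an MDP, the shared-budget set is
$$Q=\Big\{p=(p_\alpha)\ge0:\ p(\mathit{Succ}(\alpha))=\Omega\text{ for all }\alpha,\ \ \sum_\alpha\|p_\alpha-w_\alpha\|_\infty\le B\Big\}.$$

**The corners.** We use the roles that appear in the homotopy algorithm of Behzadian et al. (2021), as described by Asadi et al. (2026a). In one action, a set $Z$ of non-reservoir states is zeroed, each reservoir donates an amount $\xi$, and every other state receives $\xi$. The receivers outnumber the reservoirs by $\nu=N+3-|Z|$. There are four *modes*.

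- In mode 0, $Z$ consists of one marked item $j_x$ and all the fillers. Here $\xi=4M+a(i,x)$ and $\nu=1$.
- In mode $r\in\{1,2,3\}$, $Z$ consists of anchor $r$, one side of each relation of class $r$, and a fixed set of fillers that makes $|Z|=N+1$. Here $\xi=\xi_{i,r}$ and $\nu=2$.

In every mode $w(Z)=\nu\xi$, so the total mass is preserved. No zeroed state weighs more than $\xi$, so the action spends budget $\xi$.

A *configuration* $(y,\theta,\omega)$ consists of a labeling $y$ and, for each vertex $i$, a shift $\theta_i\in\mathbb Z_4$ and a choice $\omega_i$ of one side of each relation. Action number $k\in\mathbb Z_4$ of vertex $i$ is put in mode $k+\theta_i$, with $x=y_i$ and with sides given by $\omega_i$. Since $a(S(y))=0$, the resulting point $p$ spends exactly the budget $B$ and lies in $Q$.

Put $v^0=\sum_\alpha e_{\top_\alpha}$. The point $p$ attains $h_Q(v)$ for $v=v^0$, for $v=\mathbf 1_{\mathit{Succ}(\alpha)}$, and for the following vectors, where $s\in\mathit{Succ}(\alpha)$:

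- $v=v^0-e_{\top_\alpha}+e_s$, if $s$ receives;
- $v=v^0-e_{\top_\alpha}-e_s$, if $s$ is a reservoir or the zeroed anchor;
- $v=-e_s$, if $s$ is zeroed.

These equalities express each coordinate through the entry at its top state. As $\nu\ne0$, the total mass of the action determines that entry. Hence $p$ is a corner.

**Equations at a node.** Take an MDP for $Q$ in normal form, and give each configuration a profile by Lemma 6. For a node $g$ and a state $s\in\mathit{Succ}(\alpha)$, put
$$\rho_g(s)=g(v^0-e_{\top_\alpha}+e_s)-g(v^0),\qquad \eta_g(s)=g(v^0)-g(v^0-e_{\top_\alpha}-e_s),$$
$$\zeta_g(s)=-g(-e_s),\qquad w_g(s)=\rho_g(s)-\zeta_g(s).$$

Suppose a configuration reaches $g$. Let $z$ be the vector of $g$ under its profile, and write $t_\alpha=z(\top_\alpha)$. Lemma 6 gives:

- $z(s)=\rho_g(s)+t_\alpha$ for receivers;
- $z(s)=\eta_g(s)-t_\alpha$ for reservoirs and for the zeroed anchor;
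- $z(s)=\zeta_g(s)$ for zeroed states.

It also gives $z(\mathit{Succ}(\alpha))=g(\mathbf 1_{\mathit{Succ}(\alpha)})$ and $z\cdot v^0=g(v^0)$. Summing over $\mathit{Succ}(\alpha)$, we obtain
$$\nu\,t_\alpha=K_{g,\alpha}+w_g(Z),\qquad \sum_\alpha t_\alpha=g(v^0),\tag{6}$$
where $K_{g,\alpha}$ does not depend on the configuration.

In a mode $r\ge1$, the anchor $s$ satisfies two of the equations above, so $t_\alpha=\eta_g(s)-\zeta_g(s)$. Thus *$w_g(Z)$ is the same for all configurations that reach $g$ with $\alpha$ in mode $r$*.

**Choosing a configuration.** Choose $\epsilon\in(0,1/2]$ with $27^{-\epsilon}\ge2^{-\kappa/2}$. Choose $0<\kappa'\le\kappa/2$ with $(107/108)^{\epsilon/4}<2^{-\kappa'}$. Suppose the MDP has fewer than $2^{\kappa'd-1}$ edges. By a union bound, there is a configuration $(y^*,\theta^*,\omega^*)$ such that each edge it uses is also used by:

- at least a $2^{-\kappa'd}$ fraction of all configurations;
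- at least a $2^{-\kappa'd}$ fraction of the configurations $(y,\theta^*,\omega^*)$.

Fix one such edge. Call a vertex $i$ *good* for it if, for each value of $\theta_i$, the configurations that have this shift and use the edge exhibit all 27 values of $y_i$ and more than half of the values of $\omega_i$.

At a bad vertex, the configurations using the edge avoid a set of triples $(y_i,\theta_i,\omega_i)$ of probability at least $1/108$. These triples are independent for pairwise nonadjacent vertices. So $\epsilon d$ bad vertices would give the edge probability at most $(107/108)^{\epsilon d/4}<2^{-\kappa'd}$. Hence fewer than $\epsilon d$ vertices are bad.

Let $g$ be an end of the edge and let $i$ be good. A set containing more than half of a discrete cube contains two points that differ only in any prescribed coordinate. Apply this to $\omega_i$, for each shift. The constancy of $w_g(Z)$ then shows that $w_g$ respects every relation, in each action of $i$. So $w_g$ is an affine function of the weight on the items of each such action.

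**Typical values.** Let $\alpha_i$ be the action of $i$ that $\theta^*$ puts in mode 0. Fix distinct $x,x'\in\Sigma^3$. For every node $g$, let $u_g$ take the following value throughout $T_i$, where the items are those of $\alpha_i$:
$$\frac{w_g(j_x)-w_g(j_{x'})}{a(i,x)-a(i,x')}.\tag{7}$$

Again fix an edge used by $(y^*,\theta^*,\omega^*)$ and an end $g$ of it. Among the labelings $y$ for which $(y,\theta^*,\omega^*)$ uses the edge, keep those with the most frequent pattern of labels at the bad vertices. They have density at least $2^{-\kappa'd}27^{-\epsilon d}\ge2^{-\kappa d}$.

On this set, (6) shows that $t_\alpha$ can vary only if $\alpha=\alpha_i$ for a good vertex $i$. For such $i$, the number $t_{\alpha_i}$ is a constant plus $(au_g)(i,y_i)$. The second equation of (6) therefore makes $(au_g)(S(y))$ constant. The sum $u_g(S(y))$ is constant too, because $u_g$ is constant on blocks. By Lemma 4, $u_g$ has a typical value.

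**The contradiction.** We apply Lemma 5 to the profile of $(y^*,\theta^*,\omega^*)$.

- The vectors $u_g$ average at random nodes, because (7) is a fixed linear combination of values of $g$.
- At a leaf, $g$ is linear, so $w_g$ is constant on each successor set and $u_g=0$.
- Consider a used edge out of a max node and a vertex $i$ that is good for it. By (6), at either end the numerator of (7) is the difference between the values of $t_{\alpha_i}$ in two configurations that use the edge. In each of these configurations the two ends have the same vector $z$. So their vectors $u$ agree on all good blocks, and there are more than $d/2$ of these.

Lemma 5 gives typical value $0$ at the root. At the root, however, $t_{\alpha_i}=w(\top_{\alpha_i})+4M+a(i,y_i)$ in mode 0, so $u_{\rm root}$ is identically $1$. This contradiction shows that the normal form has at least $2^{\kappa'd-1}$ edges. Hence every MDP for $Q$ has size $2^{\Omega(m)}$. ∎
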